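# The exact almost sure order of convergence of random rank-one iterations in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random iteration that describes constant step Stochastic Gradient Descent (SGD) for noiseless linear regression in an infinite dimensional Hilbert space. For features with independent symmetric coordinates whose moments follow power laws, we find the exact polynomial order of convergence of almost every trajectory, from every initial state. The order is given by a variational formula. It depends on the sparsity of the features and of the initial state as well as on their regularity, and it can exceed the mean square order by any amount. We also find the order of every moment up to the second, and a necessary and sufficient condition for the randomness to have no effect on the almost sure order.

## 1. Introduction

Let $\mathbb H$ be a real separable Hilbert space of infinite dimension, with inner product $\langle\cdot|\cdot\rangle$. For a step size $\gamma>0$ and $x\in\mathbb H$, put $\mathcal T_x\theta=\theta-\gamma\langle\theta|x\rangle x$. Given independent copies $x(0),x(1),\dots$ of a random feature vector $x$, we iterate

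$$\theta(n+1)=\mathcal T_{x(n)}\theta(n),\qquad \theta(0)=\theta. \tag{1}$$

The vector $\theta(n)$ is the error of SGD after $n$ samples of a noiseless linear model. Regularity is measured through the operator $\mathcal S\theta=\mathsf E[\langle\theta|x\rangle x]$. In the notation of [2],

$$\varphi_\beta(\theta)=\langle\theta|\mathcal S^{-\beta}\theta\rangle,\qquad \alpha(\theta)=\sup\{\beta:\varphi_\beta(\theta)<\infty\},\qquad \boldsymbol\alpha=\sup\{\beta:\mathsf E\varphi_\beta(x)<\infty\}\le1 .$$

The *order* of a nonnegative sequence $(t_n)$ is $\sup\{\beta:t_n=O(n^{-\beta})\}$.

Berthier, Bach and Gaillard [1] proved $\mathsf E\|\theta(n)\|^2=O(n^{-\beta})$ when $\varphi_\beta(\theta)<\infty$ and $\varphi_\beta(x)$ is bounded. Together with their lower bounds, this suggests that the order is the smaller of $\alpha(\theta)$ and the almost sure regularity of $x$. Ghosh, Lu and Nowicki [2] showed that $\|\mathsf E\theta(n)\|^2$ has order $\alpha(\theta)$. They also obtained the mean square bound under a weaker condition, and concluded that under it the randomness enters only through the constant. For independent coordinates, their basic example, that condition stops at $\beta=\boldsymbol\alpha$. Their almost sure result gives no rate. The sharper estimates in [3, 4, 5] concern expectations, while almost sure rates such as those of [6] are worst case bounds for general convex problems.

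We determine the order of a single trajectory. As an illustration, let the coordinates $x_i$ be independent, equal to $\pm1/i$ with probability $1/(2i^2)$ each and to $0$ otherwise. Let $\gamma=1/2$ and let $\theta$ be a basis vector. Both $\theta$ and $x$ are finitely supported, hence infinitely regular. The mean square error has order $3/4$. We prove that $\|\theta(n)\|^2$ almost surely has order exactly $3/2$.

The upper bound averages over the signs of the coordinates and estimates fractional moments of the resulting positive recursion. The use of fractional moments with a finite volume estimate is borrowed from disordered systems [8, 9]. Here the estimate is obtained by lowering the exponent in small steps. The lower bound follows the error as it passes to slower and slower coordinates, and Kleitman's Littlewood–Offord theorem [10] excludes cancellation along the way.

Section 2 states the results and Section 3 collects elementary facts. Upper bounds are proved in Section 4 and matching lower bounds in Section 5. Four lemmata are proved in Section 6.

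## 2. Main results

Fix an orthonormal basis $(e_i)_{i\ge1}$ and write $x=\sum x_ie_i$ and $\theta=\sum\theta_ie_i$.

**Assumption (A).** The $x_i$ are independent and symmetric, $\lambda_i:=\mathsf Ex_i^2>0$, and

$$C_0:=\sup_i\Big(\frac{\mathsf Ex_i^4}{\lambda_i}+\sum_{j\ne i}\lambda_j\Big)<\infty,\qquad 0<\gamma<\frac2{C_0}.$$

Then $\mathcal Se_i=\lambda_ie_i$, and $C_0$ is the best constant in $\mathsf E[\langle\theta|x\rangle^2\|x\|^2]\le C_0\varphi_{-1}(\theta)$. Thus (A) is the symmetric case of Example 1 of [2], with the moment and step size conditions of that paper imposed only at $\beta=0$.

For $0<s\le1$ define

$$\mu_i(s)=\mathsf E|x_i|^{2s},\qquad \psi_s(\theta)=\sum_i\frac{\mu_i(s)}{\lambda_i}|\theta_i|^{2s},\qquad \boldsymbol\alpha_s=\sup\Big\{\beta:\sum_i\lambda_i^{-\beta s}\mu_i(s)<\infty\Big\}.$$

Note that $\psi_1(\theta)=\|\theta\|^2$ and $\boldsymbol\alpha_1=\boldsymbol\alpha$. The *sparsity indices* are

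$$\sigma(\theta)=\inf\{s\in(0,1]:\psi_s(\theta)<\infty\},\qquad \boldsymbol\sigma=\inf\{s\in(0,1]:\mathsf E\psi_s(x)<\infty\},$$

and we put $\bar\sigma=\max\{\sigma(\theta),\boldsymbol\sigma\}$.

**Theorem 1 (Upper bound).** *Assume (A). Let $s\in(\bar\sigma,1]$ or $s=1$, and let $0<\beta<\min\{\alpha(\theta),\boldsymbol\alpha_s\}$. Then $\mathsf E\|\theta(n)\|^{2s}=O(n^{-\beta s})$, and $n^\beta\|\theta(n)\|^2\to0$ almost surely.*

This bound is exact when the moments follow power laws.

**Assumption (B).** For every $s\in(0,1]$ we have $\mu_i(s)=i^{-\tau(s)+o(1)}$ as $i\to\infty$, where $\tau$ is differentiable on $(0,1)$ and $a:=\tau(1)>1$. Moreover, $\mathsf P[\gamma\|x\|^2=1]=0$.

The last condition makes $\mathcal T_x$ invertible and excludes at most countably many $\gamma$. Under (B),

$$\lambda_i=i^{-a+o(1)},\qquad \boldsymbol\alpha=1-\frac1a,\qquad \boldsymbol\alpha_s=\frac{\tau(s)-1}{as}.$$

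**Theorem 2 (Exact almost sure order).** *Assume (A) and (B). For every $\theta\ne0$, the order of $\|\theta(n)\|^2$ is almost surely*

$$\omega(\theta)=\min\Big\{\alpha(\theta),\ \sup_{s\in[\bar\sigma,1],\ s>0}\frac{\tau(s)-1}{as}\Big\}. \tag{2}$$

**Theorem 3 (Exact order of the moments).** *Under the same assumptions, for $0<u\le1$ the order of $(\mathsf E\|\theta(n)\|^{2u})^{1/u}$ is given by (2) with $\bar\sigma$ replaced by $\max\{u,\bar\sigma\}$. In particular, the mean square order is $\min\{\alpha(\theta),\boldsymbol\alpha\}$.*

**Corollary 1 (The role of the randomness).** *Assume (A) and (B).*

1. *The almost sure and mean square orders agree for all $\theta\ne0$ if and only if $\tau'(1-)\ge a-1$.*
2. *The orders $\omega(\theta)$ are bounded over $\theta\ne0$ if and only if $\tau(0+)<(a+1)/2$. Otherwise, from every finitely supported state the convergence is almost surely faster than any power.*
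3. *We have $\omega(\theta)=\alpha(\theta)$ for all $\theta\ne0$ if and only if $\tau(0+)\ge(a+2)/2$.*

Theorem 1 is proved in Section 4. Theorems 2 and 3 and the corollary are proved in Section 5.

**Example 1 (Sparse features).** Let $x_i=i^{-c/2}B_i\xi_i$, with all factors independent. Here $B_i$ is Bernoulli with mean $i^{-b}$, and the $\xi_i$ are copies of a symmetric variable with variance $1$ and finite fourth moment. Suppose that $b,c\ge0$ and $a=b+c>1$. Scaling laws for sparse features of this kind are studied in [7]. The case $b=0$ includes Gaussian features.

Here $\tau(s)=b+cs$, so the three thresholds of Corollary 1 are $b=1$, $b=c+1$ and $b=c+2$. The state $\theta_i^2=i^{-1-a\beta}$ has $\alpha(\theta)=\beta>0$, and (2) gives:

| Range of $b$ | Almost sure order |
|---|---|
| $b\le1$ | $\min\{\beta,\ \boldsymbol\alpha\}$ |
| $1<b<c+1$ | $\min\{\beta,\ \boldsymbol\alpha+\frac{b-1}{c+1}\beta,\ \frac{c}{c+1-b}\boldsymbol\alpha\}$ |
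| $c+1\le b<c+2$ | $\min\{\beta,\ \boldsymbol\alpha+\frac{b-1}{c+1}\beta\}$ |
| $b\ge c+2$ | $\beta$ |

For fixed $a$, these models all have the same covariance and the same mean square order.

**Example 2 (Gamma features).** In Example 2 of [2], $x_i^2$ has the Gamma distribution with shape $\lambda_i$. Take $\lambda_i=i^{-a}$. Then $\mu_i(s)=\Gamma(\lambda_i+s)/\Gamma(\lambda_i)\sim\Gamma(s)\lambda_i$, so $\tau\equiv a$ and

$$\omega(\theta)=\min\Big\{\alpha(\theta),\frac{2\boldsymbol\alpha}{p(\theta)}\Big\},\qquad p(\theta)=\inf\{p>0:(\theta_i)\in\ell^p\}.$$

Let $a=4/3$. The state $\theta_i^2=i^{-7/3}$ has almost sure order $7/12$. The state with $\theta_i^2=i^{-4/3}$ at the powers of $2$, and $\theta_i=0$ elsewhere, has almost sure order $1$. Both have regularity $1$ and mean square order $1/4$.

**Remark 1.** Independence and symmetry of the coordinates are used in both directions, and (B) only in the lower bounds. The results identify exponents. They do not identify constants or logarithmic factors.

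## 3. Properties of the operators

From now on (A) holds. Put $\delta=\gamma(2-\gamma C_0)$, so that $0<\delta\lambda_i\le1$. Let $\mathcal F_n$ be the $\sigma$-field generated by $x(0),\dots,x(n-1)$, and let $\Pi_n=\mathcal T_{x(n-1)}\cdots\mathcal T_{x(0)}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

Write $x_i(n)=\zeta_i(n)\sqrt{y_i(n)}$, where the $\zeta_i(n)$ are independent uniform signs, independent of all the $y_j(k)$. In coordinates, (1) reads

$$\theta_i(n+1)=(1-\gamma y_i(n))\theta_i(n)-\gamma x_i(n)\sum_{j\ne i}x_j(n)\theta_j(n). \tag{3}$$

**Property 1 (Dissipation).** Expanding the square gives

$$\mathsf E\big[\|\theta(n+1)\|^2\,\big|\,\mathcal F_n\big]\le\|\theta(n)\|^2-\delta\varphi_{-1}(\theta(n)). \tag{4}$$

Hence $\|\theta(n)\|^{2s}$ is a supermartingale for $0<s\le1$. If $\mathsf E\|\theta(n)\|^{2s}=O(n^{-\beta s})$, then $n^{\beta'}\|\theta(n)\|^2\to0$ almost surely for every $\beta'<\beta$. This follows from the maximal inequality started at the times $2^k$ and the Borel–Cantelli lemma.

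**Property 2 (Averaging over the signs).** Let $m_i(n)$ be the conditional expectation of $\theta_i(n)^2$ given all the $y_j(k)$, and put $\rho(n)=\sum_jy_j(n)m_j(n)$. The variables $1$ and $\zeta_i(n)\zeta_j(n)$, $j\neq i$, are orthonormal. So (3) gives

$$m_i(n+1)=(1-\gamma y_i(n))^2m_i(n)+\gamma^2y_i(n)\sum_{j\ne i}y_j(n)m_j(n). \tag{5}$$

By Jensen's inequality, $\mathsf E|1-\gamma y_i|^{2s}\le(1-\delta\lambda_i)^s\le1-s\delta\lambda_i$. The variable $y_i(n)$ is independent of $m_i(n)$ and of the sum in (5), and that sum is at most $\rho(n)$. Since $t\mapsto t^s$ is subadditive,

$$\mathsf E\,m_i(n+1)^s\le(1-s\delta\lambda_i)\,\mathsf E\,m_i(n)^s+\gamma^{2s}\mu_i(s)\,\mathsf E\rho(n)^s. \tag{6}$$

**Property 3 (Two uses of symmetry).**

- Let $i\ne j$. Conditionally on $\mathcal F_n$ and $(y_l(n))_l$, with probability at least $1/4$,
$$|\theta_j(n+1)|\ge\gamma|x_j(n)x_i(n)\theta_i(n)|. \tag{7}$$
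To see this, apply $\max\{|v+w|,|v-w|\}\ge|w|$ to the sign $\zeta_i(n)$ and then to $\zeta_j(n)$ in (3).
- Let $D$ be diagonal with entries $\pm1$. Then $Dx$ has the law of $x$, and $\mathcal T_{Dx}=D\mathcal T_xD$. Hence $(\|\Pi_nD\theta\|)_n$ and $(\|\Pi_n\theta\|)_n$ have the same law.

**Property 4 (The moments of $x$).** The function $\mu_i$ is log-convex. Hölder's inequality and $\mathsf Ey_i^2\le C_0\lambda_i$ give

$$C_0^{s-1}\lambda_i\le\mu_i(s)\le\lambda_i^s. \tag{8}$$

Under (B), therefore, $\tau$ is concave and $as\le\tau(s)\le a$. So $\tau$ is nondecreasing and continuous on $(0,1]$, and $\tau'$ is continuous on $(0,1)$. Put

$$c(s)=\tau'(s)\ge0,\qquad b(s)=\tau(s)-s\tau'(s).$$

The function $b$ is continuous and nondecreasing, and

$$a\boldsymbol\alpha_s=c(s)+\frac{b(s)-1}s,\qquad \frac{d\boldsymbol\alpha_s}{ds}=\frac{1-b(s)}{as^2}. \tag{9}$$

Finally, $\mathsf E\psi_s(x)=\sum_i i^{a-2\tau(s)+o(1)}$. Thus $\boldsymbol\sigma=0$ if $\tau(0+)\ge(a+1)/2$. Otherwise $\boldsymbol\sigma\in(0,1)$ is the unique root of $\tau(s)=(a+1)/2$, and $c(\boldsymbol\sigma)>0$.

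## 4. Bounds on convergence

The variable $\rho(n)$ is the squared residual $\langle\theta(n)|x(n)\rangle^2$ averaged over the signs. The main estimate says that few residuals are large.

**Proposition 1 (Summability of the residuals).** *Suppose that $\boldsymbol\alpha>0$, and let $s\in(\boldsymbol\sigma,1]$ or $s=1$. There is a constant $C$ such that, for every $\theta$,*

$$\sum_{n\ge0}\mathsf E\rho(n)^s\le C\psi_s(\theta).$$

*Proof.* For $F\subset\mathbb N$, the *$F$-system* is (5) with both indices restricted to $F$. It satisfies (4) and (6) with the same $\delta$. Let $R_u^F(\theta)=\sum_n\mathsf E\rho(n)^u$ in this system, started from $(\theta_i^2)_{i\in F}$. Consider the statement

$$H(u):\qquad R_u^F(\theta)\le C\psi_u(\theta)\quad\text{for all }F\text{ and }\theta,\text{ with one constant }C.$$

Since $\mathsf E\rho(n)=\mathsf E\varphi_{-1}(\theta(n))$, summing (4) proves $H(1)$. So let $s<1$.

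*Step 1: a tail estimate.* Choose $s_0\in(0,s)$ with $\sum\lambda_i^{-1}\mu_i(s_0)^2<\infty$, and $\eta_0>0$ with $\sum\lambda_i^{1-\eta_0}<\infty$. For $u=(1-w)s_0+w$ with $0\le w\le1$, log-convexity gives

$$\lambda_i^{-1-w\eta_0}\mu_i(u)^2\le\big(\lambda_i^{-1}\mu_i(s_0)^2\big)^{1-w}\big(\lambda_i^{1-\eta_0}\big)^w,$$

and the right side is summable. Hence there is $\eta>0$ such that, for all $u\in[s,1]$ and $0<\ell\le1$,

$$\mathsf E\psi_u(x)<\infty,\qquad \sum_{\lambda_i<\ell}\lambda_i^{-1}\mu_i(u)^2\le C\ell^\eta. \tag{10}$$

We show that $H(v)$ implies $H(u)$ whenever $s\le u<v\le1$ and $v-u\le s\eta/4$. Finitely many such steps then give $H(s)$.

*Step 2: the fast coordinates alone.* Split $F$ into $F_0=\{i\in F:\lambda_i\ge\ell\}$ and $F_1=F\setminus F_0$. In the $F_0$-system, (4) gives $\mathsf E\rho(n)\le C_0e^{-\delta\ell n}\|\theta\|^2$. By Jensen's inequality and (8),

$$R_u^{F_0}(\theta)\le C_\ell\,\psi_u(\theta).$$

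Put $g=\mathsf E R_u^{F_0}(x)$, where the initial state $x$ is independent of the samples. Let $N=\lceil\ell^{-2}\rceil$. Use Hölder's inequality and $H(v)$ before time $N$, and the exponential bound afterwards:

$$g\le N^{1-u/v}\big(C\,\mathsf E\psi_v(x)\big)^{u/v}+C\sum_{n\ge N}e^{-u\delta\ell n}\le C\ell^{-\eta/2}. \tag{11}$$

Here $C$ depends on neither $\ell$ nor $F$.

*Step 3: coupling the two parts.* In the $F$-system write $\rho=\rho_0+\rho_1$, where $\rho_0$ and $\rho_1$ are the sums over $F_0$ and $F_1$. Fix a finite horizon $T$, and put

$$X_0=\sum_{n<T}\mathsf E\rho_0(n)^u,\qquad X_1=\sum_{n<T}\mathsf E\rho_1(n)^u.$$

Both are finite.

The coordinates in $F_0$ follow the $F_0$-system, with the vector $\gamma^2\rho_1(k)\,(y_i(k))_{i\in F_0}$ added at time $k+1$ for each $k$. The factor $\rho_1(k)$ is independent of $(y_i(n))_{i\in F_0,\,n\ge k}$. Linearity of (5) and subadditivity give

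$$X_0\le C_\ell\psi_u(\theta)+\gamma^{2u}gX_1 .$$

Also $\mathsf E\rho_1(n)^u\le\sum_{i\in F_1}\mu_i(u)\,\mathsf E\,m_i(n)^u$. Summing (6) over time and using (10),

$$X_1\le\frac1{u\delta}\sum_{i\in F_1}\frac{\mu_i(u)}{\lambda_i}\Big(|\theta_i|^{2u}+\gamma^{2u}\mu_i(u)(X_0+X_1)\Big)\le C\psi_u(\theta)+C\ell^\eta(X_0+X_1).$$

With (11), these two inequalities give $X_1\le C'_\ell\psi_u(\theta)+C\ell^{\eta/2}X_1$. Fix $\ell$ so small that $C\ell^{\eta/2}\le1/2$. Then $X_0+X_1\le C\psi_u(\theta)$, uniformly in $T$ and $F$. This proves $H(u)$. ∎

*Proof of Theorem 1.* The series $\sum\lambda_i^{-\beta s}\mu_i(s)$ converges, and by (8) so does $\sum\lambda_i^{1-\beta s}$. Thus $\beta s<1$ and $\boldsymbol\alpha>0$. Also $\psi_s(\theta)<\infty$, by log-convexity in $s$ and $\psi_1(\theta)<\infty$. Proposition 1 now gives $\sum_n\mathsf E\rho(n)^s<\infty$.

Write $m_i(n)=m_i'(n)+m_i''(n)$, where $m_i'(n)=\theta_i^2\prod_{k<n}(1-\gamma y_i(k))^2$. Then

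$$\mathsf E\sum_im_i'(n)\le\sum_i\theta_i^2e^{-\delta\lambda_in}\le Cn^{-\beta}\varphi_\beta(\theta).$$

The remainder $m_i''$ is nonnegative, starts at $0$, and satisfies (6) by the same argument as $m_i$. Therefore

$$\sum_{n\le2N}\sum_i\mathsf E\,m_i''(n)^s\le C\sum_i\mu_i(s)\min\{N,\lambda_i^{-1}\}\le CN^{1-\beta s}\sum_i\lambda_i^{-\beta s}\mu_i(s).$$

By Property 1 and conditional Jensen,

$$N\,\mathsf E\|\theta(2N)\|^{2s}\le\sum_{N<n\le2N}\mathsf E\Big(\sum_im_i(n)\Big)^s\le CN^{1-\beta s}.$$

Since $\mathsf E\|\theta(n)\|^{2s}$ is nonincreasing, this proves the moment bound. Applying it with a slightly larger $\beta$ and using Property 1 gives the almost sure statement. ∎

## 5. Almost sure convergence: the exact order

In this section and the next, (B) also holds. Fix $\beta>0$. For an integer $I$, the *block* $[I,2I)$ is the set of indices $I\le i<2I$. Put

$$Z(\theta)=\sup_{n\ge0}\,(n+1)^\beta\|\Pi_n\theta\|^2,\qquad q_I(t)=\max_{i\in[I,2I)}\mathsf P[Z(e_i)<t].$$

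We must show that $Z(\theta)=\infty$ almost surely when $\beta>\omega(\theta)$. At any finite stopping time $T$ we have $Z(\theta)\ge Z'(\theta(T))$, where $Z'$ is the independent copy of $Z$ formed from $x(T),x(T+1),\dots$.

The following lemmata are proved in Section 6. In them, $0<\varepsilon<1/10$ is arbitrary.

**Lemma 1 (Tails of the coordinates).** *Let $s\in(0,1)$, $b=b(s)$ and $c=c(s)$. For all large $I$ and all $i\in[I,2I)$,*

$$\mathsf P[y_i\ge I^{-c-\varepsilon}]\ge I^{-b-\varepsilon}.$$

**Lemma 2 (Slow coordinates persist).** *For all $\theta$, $n$ and $t>0$,*

$$\mathsf P\Big[\max_{k\le n}\|\theta(k)-\theta\|^2\ge t\Big]\le\frac{\gamma^2n\,\varphi_{-1}(\theta)}{\delta t}.$$

*Consequently, for large $I$ and every $\theta$ supported in $[I,2I)$,*

$$\mathsf P\big[Z(\theta)<\tfrac14I^{(a-\varepsilon)\beta}\|\theta\|^2\big]\le I^{-\varepsilon/5}. \tag{12}$$

**Lemma 3 (No cancellation).** *Let $\theta^1,\dots,\theta^L$ be the restrictions of $\theta$ to disjoint sets of coordinates. If $\mathsf P[Z(\theta^l)<t]\le q$ for every $l$, then*

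$$\mathsf P[Z(\theta)<t]\le2q+\sqrt{2/L}.$$

*In particular, if $Z(\theta^l)\to\infty$ in probability along an infinite sequence of disjoint restrictions, then $Z(\theta)=\infty$ almost surely.*

**Lemma 4 (Transfer to slower coordinates).** *Let $s\in(\boldsymbol\sigma,1)$, $b=b(s)\ge1$ and $c=c(s)$. The following holds for all large $I$. Let $\theta$ be supported on a nonempty set $G\subset[I,2I)$, with $1\le\theta_i^2\le2$ on $G$. Put*

$$M=|G|\,I^{a-b},\qquad J=\big\lceil M^{1/(b-1+5\varepsilon)}\big\rceil .$$

*If $J\ge2I$, then for every $t>0$,*

$$\mathsf P\big[Z(\theta)<(IJ)^{-c-2\varepsilon}\,t\big]\le2q_J(t)+I^{-\varepsilon/5}. \tag{13}$$

Roughly, $M$ counts the samples that activate a coordinate of $G$ during its lifetime $I^a$. The block $[J,2J)$ is the farthest one that these same samples also activate.

**Proposition 2 (Regularity).** *We have $Z(\theta)=\infty$ almost surely in each of the following cases:*

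1. *$\beta>\alpha(\theta)$;*
2. *$\theta\ne0$, and some $s\in(0,1)$ satisfies $b(s)<1$ and $a\beta>b(s)+c(s)-1$.*

*Proof.* (1) Choose $\beta'\in(\alpha(\theta),\beta)$ and $\varepsilon$ with $(a-\varepsilon)\beta>a\beta'$. Since $\varphi_{\beta'}(\theta)=\infty$, the numbers $I^{(a-\varepsilon)\beta}\sum_{i\in[I,2I)}\theta_i^2$ are unbounded as $I$ runs over the powers of $2$. Apply (12) and Lemma 3.

(2) Write $b=b(s)$, $c=c(s)$, and choose $\beta'<\beta$ with $a\beta'>b+c-1$. Let $\varepsilon<1-b$. By Lemma 1 and independence, with probability tending to $1$ at least $I^{1-b-\varepsilon}/2$ indices in $[I,2I)$ satisfy $y_i\ge I^{-c-\varepsilon}$. Taking $\varepsilon$ small shows that $\varphi_{\beta'}(x)=\infty$ almost surely.

The first time $T$ with $\langle\theta|x(T)\rangle\ne0$ is almost surely finite, and $\theta(T+1)-\theta$ is a nonzero multiple of $x(T)$. So either $\varphi_{\beta'}(\theta)=\infty$ or $\varphi_{\beta'}(\theta(T+1))=\infty$. Apply (1) to that state. ∎

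**Proposition 3 (One transfer).** *Let $\boldsymbol\sigma<s<\sigma(\theta)$, $b(s)\ge1$ and $\beta>\boldsymbol\alpha_s$. Then $Z(\theta)=\infty$ almost surely.*

*Proof.* Write $b=b(s)$ and $c=c(s)$. By (9), we can choose $\varepsilon$ so small that

$$\Delta:=(a-\varepsilon)\beta-c-4\varepsilon-\frac{b-1+6\varepsilon}s>0 .$$

Since $\psi_s(\theta)=\infty$, there are infinitely many powers of two $I$ with

$$I^{a-\tau(s)}\sum_{i\in[I,2I)}|\theta_i|^{2s}\ge I^{-\varepsilon/2}.$$

Indices with $|\theta_i|^{2s}\le I^{-a-2}$ contribute at most $1/I$ to the left side. The others fall into $O(\log I)$ classes of the form $G=\{i\in[I,2I):A\le\theta_i^2<2A\}$. For large $I$, some class therefore satisfies $|G|A^sI^{a-\tau(s)}\ge I^{-\varepsilon}$. With $M$ and $J$ as in Lemma 4, this says

$$AI^{-c}\ge(MI^\varepsilon)^{-1/s}\ge\max\{J,2I\}^{-(b-1+6\varepsilon)/s}.$$

Let $\theta^G$ be the restriction of $\theta$ to $G$. If $J<2I$, then (12) gives $Z(\theta^G)\ge\kappa I^\Delta$ with probability at least $1-I^{-\varepsilon/5}$. If $J\ge2I$, apply (13) to $A^{-1/2}\theta^G$ with $t=\frac14J^{(a-\varepsilon)\beta}$, and bound $q_J(t)$ by (12). With probability at least $1-3I^{-\varepsilon/5}$,

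$$Z(\theta^G)\ge\tfrac14A(IJ)^{-c-2\varepsilon}J^{(a-\varepsilon)\beta}\ge\tfrac14J^\Delta .$$

Thus $Z(\theta^G)\to\infty$ in probability along disjoint sets $G$, and Lemma 3 applies. ∎

**Proposition 4 (An infinite cascade).** *Let $s\in(\boldsymbol\sigma,1)$, $b=b(s)$ and $c=c(s)$. Suppose that*

$$1\le b<\frac{a+1}2,\qquad a\beta>\frac{c(a-1)}{a+1-2b}. \tag{14}$$

*Then $Z(\theta)=\infty$ almost surely for every $\theta\ne0$.*

*Proof.* Put $f(\theta)=\mathsf P[Z(\theta)<\infty]$.

*Step 1: $f(e_i)\to0$.* Let $\nu=(a-b)/(b-1+5\varepsilon)$. For small $\varepsilon$, (14) gives $\nu>1$ and

$$(a-\varepsilon)\beta>(c+2\varepsilon)\frac{a-1+5\varepsilon}{a+1-2b-5\varepsilon}=(c+2\varepsilon)\frac{\nu+1}{\nu-1}. \tag{15}$$

Start from a large $I_0$ and put $I_{k+1}=\lceil I_k^\nu\rceil\ge2I_k$. Lemma 4 with $|G|=1$ gives

$$q_{I_k}\big((I_kI_{k+1})^{-c-2\varepsilon}t\big)\le2q_{I_{k+1}}(t)+I_k^{-\varepsilon/5}.$$

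Iterating $m$ times and finishing with (12), we get

$$q_{I_0}(t_m)\le\sum_{k\ge0}2^kI_k^{-\varepsilon/5},\qquad t_m=\tfrac14I_m^{(a-\varepsilon)\beta}\prod_{k<m}(I_kI_{k+1})^{-c-2\varepsilon}.$$

Since $I_k\le I_m^{\nu^{k-m}}$ for $k\le m$, we have $\prod_{k<m}I_kI_{k+1}\le I_m^{(\nu+1)/(\nu-1)}$. So $t_m\to\infty$ by (15). It follows that

$$f(e_{I_0})\le\sum_{k\ge0}2^kI_0^{-\nu^k\varepsilon/5},$$

which tends to $0$ as $I_0\to\infty$. By Lemma 3, there is therefore an $L$ such that $f(\theta)\le1/2$ whenever $\theta$ has at least $L$ nonzero coordinates.

*Step 2: $\sup_{\theta\ne0}f(\theta)<1$.* Consider the events

$$E_0=\{x_i\theta_i\ne0\text{ for some }i\},\qquad E_1=\{x_j\ne0\text{ for all }j\le8L+1\}.$$

Both have positive probability, and both are increasing in the independent indicators $\mathbf 1\{x_i\ne0\}$. Such events are positively correlated (Harris [11]), so $\mathsf P[E_1\mid E_0]\ge\mathsf P[E_1]$.

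The state stays at $\theta$ until the first sample in $E_0$. Condition on the magnitudes of that sample, and suppose that it also lies in $E_1$. By (7), each of $8L$ coordinates is nonzero after the step with probability at least $1/4$. Hence at least $L$ of them are nonzero with probability at least $1/8$. Thus $f(\theta)\le1-\mathsf P[E_1]/16$, and this bound does not depend on $\theta$.

*Step 3: conclusion.* By (B), almost surely $\theta(n)\ne0$ for all $n$. By Lévy's zero–one law,

$$f(\theta(n))=\mathsf P[Z(\theta)<\infty\mid\mathcal F_n]\longrightarrow\mathbf 1\{Z(\theta)<\infty\}\quad\text{almost surely}.$$

Step 2 forces the limit to be $0$. ∎

*Proof of Theorem 2.* The order is almost surely at least $\omega(\theta)$, by Property 1, Theorem 1 and the continuity of $s\mapsto\boldsymbol\alpha_s$. It is at most $\alpha(\theta)$ by Proposition 2(1).

Now let $\beta$ exceed the supremum in (2). Then $\bar\sigma>0$, since $\bar\sigma=0$ implies $\tau(0+)>1$ and makes the supremum infinite. We show that $Z(\theta)=\infty$ almost surely.

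Suppose first that $b(s)<1$ on $(0,1)$. As $s\uparrow1$,

$$b(s)+c(s)-1=\tau(s)+(1-s)c(s)-1\longrightarrow a\boldsymbol\alpha_1<a\beta .$$

So Proposition 2(2) applies.

Otherwise put $s_*=\inf\{s\in(0,1):b(s)\ge1\}<1$ and $s_1=\max\{s_*,\boldsymbol\sigma,\sigma(\theta)\}>0$. Then $b\ge1$ on $(s_*,1)$ and $\beta>\boldsymbol\alpha_{s_1}$. There are three cases.

- If $s_1=s_*$, then $b(s_1)=1$. At $s_1$, the last fraction in (14) equals $c(s_1)=a\boldsymbol\alpha_{s_1}$. By continuity, Proposition 4 applies with $s$ slightly above $s_1$.
- If $s_1=\boldsymbol\sigma$, then $a+1-2b(s_1)=2s_1c(s_1)>0$. The same fraction equals $(a-1)/(2s_1)=a\boldsymbol\alpha_{s_1}$. Again Proposition 4 applies with $s$ slightly above $s_1$.
- If $s_1=\sigma(\theta)>\max\{s_*,\boldsymbol\sigma\}$, then Proposition 3 applies with $s$ slightly below $s_1$. ∎

*Proof of Theorem 3.* Let $\omega_u$ be the order in question. Theorem 1 and Jensen's inequality show that $\omega_u$ is at least the stated value. Property 1 and Theorem 2 give $\omega_u\le\omega(\theta)\le\alpha(\theta)$.

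This settles the case $u\le\bar\sigma$. It also settles the case $u<1$, $b(u)\le1$, since then $\boldsymbol\alpha_s$ is nondecreasing on $(0,u]$ by (9). In the remaining cases it suffices to prove $\omega_u\le\boldsymbol\alpha_u$. Fix $i$ with $\theta_i\ne0$, let $J$ be large, and put $n=\lceil J^{a-\varepsilon}\rceil$.

If $u=1$, then (5) gives $\mathsf E\,m_j(n+1)\ge\gamma^2\lambda_i\theta_i^2\lambda_j(1-2\gamma\lambda_j)^n$ for $j\in[J,2J)$. Summing over $j$ gives $\mathsf E\|\theta(n+1)\|^2\ge J^{1-a+o(1)}$.

Suppose that $u<1$ and $b=b(u)>1$, and write $c=c(u)$. By Lemma 1 and (7), with probability at least $\kappa J^{1-b-\varepsilon}$ some $j\in[J,2J)$ has $\theta_j(1)^2\ge\kappa J^{-c-\varepsilon}$. If $D$ reverses the sign of $e_j$, then for every vector $v$,

$$\max\{\|\Pi_nv\|,\|\Pi_nDv\|\}\ge|v_j|\,\|\Pi_ne_j\|.$$

By Property 3 and Lemma 2, $\mathsf P[\|\Pi_nv\|\ge|v_j|/2]\ge1/4$. Applying this from time $1$ gives $\mathsf E\|\theta(n+1)\|^{2u}\ge\kappa J^{1-\tau(u)-2\varepsilon}$.

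In both cases, letting $J\to\infty$ and then $\varepsilon\to0$ gives $\omega_u\le\boldsymbol\alpha_u$. ∎

*Proof of Corollary 1.* (1) The condition says $b(1-)\le1$. If it holds, $\boldsymbol\alpha_s$ is nondecreasing by (9), so the supremum in (2) is $\boldsymbol\alpha$. If it fails, $\boldsymbol\alpha_s>\boldsymbol\alpha$ for $s$ just below $1$, so $\omega(e_1)>\boldsymbol\alpha$.

(2) Finitely supported states maximize (2). For them, (2) is finite exactly when $\boldsymbol\sigma>0$.

(3) For $\beta>0$, let $s_\beta\in(0,1)$ be the root of $\tau(s)+s(1+a\beta)=a+1$. If $\alpha(\theta)\ge\beta$, Hölder's inequality gives

$$\sum_{i\in[I,2I)}|\theta_i|^{2s}\le I^{1-s-a\beta s+o(1)}.$$

Hence $\sigma(\theta)\le s_\beta$. Equality holds for $\theta_i^2=i^{-1-a\beta}$, a state with $\alpha(\theta)=\beta$.

Suppose that $\tau(0+)\ge(a+2)/2$. Then $\boldsymbol\sigma=0$, and concavity gives $2\tau(s)\ge a+2-s$ on $(0,1]$. At $s=s_\beta$ this is equivalent to $\boldsymbol\alpha_{s_\beta}\ge\beta$. So $\omega(\theta)\ge\beta$ whenever $\alpha(\theta)\ge\beta$.

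Suppose instead that $\tau(0+)<(a+2)/2$. As $\beta\to\infty$ we have $s_\beta\to0$, and

$$\limsup_{\beta\to\infty}\ as_\beta\max_{s_\beta\le s\le1}\boldsymbol\alpha_s\le\max\{\tau(0+)-1,0\}<a+1-\tau(0+)=\lim_{\beta\to\infty}as_\beta\beta .$$

Thus the state $\theta_i^2=i^{-1-a\beta}$ has $\omega(\theta)<\beta$ for large $\beta$. ∎

## 6. Proofs of Technical Lemmata

**Proof 6.1 (of Lemma 1).** This is the usual argument for the Gärtner–Ellis lower bound [12]. Put $\eta=\varepsilon/2$. For small $h>0$,

$$\mathsf E[y_i^s;\,y_i>i^{-c+\eta}]\le i^{(c-\eta)h}\mu_i(s+h),\qquad \mathsf E[y_i^s;\,y_i<i^{-c-\eta}]\le i^{-(c+\eta)h}\mu_i(s-h).$$

We have $\tau(s\pm h)=\tau(s)\pm ch+o(h)$. So for a fixed small $h$, both right sides are $o(\mu_i(s))$ as $i\to\infty$. For large $i$, therefore,

$$\mathsf P\big[i^{-c-\eta}\le y_i\le i^{-c+\eta}\big]\ge\tfrac12\mu_i(s)\,i^{(c-\eta)s}=i^{-b-\eta s+o(1)}.$$

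The lemma follows. ∎

**Proof 6.2 (of Lemma 2).** The computation is the standard one for the Widrow–Hoff rule, compare [13]. By (4) and the Cauchy–Schwarz inequality, the conditional expected increment of $\|\theta(k)-\theta\|^2$ is at most

$$-\delta\varphi_{-1}(\theta(k))+2\gamma\langle\mathcal S\theta(k)|\theta\rangle\le\gamma^2\varphi_{-1}(\theta)/\delta .$$

So $\|\theta(k)-\theta\|^2+(n-k)\gamma^2\varphi_{-1}(\theta)/\delta$ is a nonnegative supermartingale for $0\le k\le n$. The maximal inequality gives the first claim. For (12), take $n=\lceil I^{a-\varepsilon}\rceil$ and $t=\|\theta\|^2/4$, and use $\varphi_{-1}(\theta)\le I^{-a+o(1)}\|\theta\|^2$. ∎

**Proof 6.3 (of Lemma 3).** We use Kleitman's theorem [10]. If $v_1,\dots,v_k$ have norm at least $1$ in a real normed space, then any open ball of radius $1$ contains $\sum\pm v_l$ for at most $\binom k{\lfloor k/2\rfloor}$ choices of signs. This is a fraction at most $k^{-1/2}$ of all choices.

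Let $D$ multiply the $L$ given sets of coordinates by independent uniform signs, independent of the samples. By Property 3, $Z(D\theta)$ has the law of $Z(\theta)$. Let $k$ be the number of $l$ with $Z(\theta^l)\ge t$. Markov's inequality gives $\mathsf P[k<L/2]\le2q$.

Fix samples for which $k\ge L/2$, and let $0<t'<t$. For large $N$, the norm

$$|v|_N=\max_{0\le n\le N}(n+1)^{\beta/2}\|\Pi_nv\|$$

satisfies $|\theta^l|_N^2\ge t'$ for these $k$ indices. Condition on the other signs and apply Kleitman's theorem. The probability over $D$ that $Z(D\theta)<t'$ is at most $\sqrt{2/L}$. Let $t'\uparrow t$ and integrate over the samples.

For the last assertion, fix $t$ and $L$ and use $L$ restrictions far along the sequence. This gives $\mathsf P[Z(\theta)<t]\le\sqrt{2/L}$. Now let $L\to\infty$ and $t\to\infty$. ∎

**Proof 6.4 (of Lemma 4).** Put

$$n=\lceil I^{a-\varepsilon}\rceil,\qquad L=\lceil I^{\varepsilon/2}\rceil,\qquad h=\tfrac\gamma2(IJ)^{-(c+\varepsilon)/2}.$$

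By the definition of $J$,

$$(J/2)^{b-1+5\varepsilon}\le M\le J^{b-1+5\varepsilon}. \tag{16}$$

All terms $o(1)$ below are uniform in $G$ and $\theta$ as $I\to\infty$.

*Mark* an index $j\in[J,2J)$ at the first time $k_j$ at which $|\theta_j(k_j)|\ge h$. Stop marking once $L$ indices are marked, breaking ties by index. Put $k_j=\infty$ for indices that are never marked. Let $T$ be the time of the $L$-th mark, with $T=\infty$ if there is none.

*Step 1: the marks appear by time $n$.* By Lemma 2, outside an event of probability at most $I^{-\varepsilon+o(1)}$, every $k\le n$ satisfies

$$\|\theta(k)-\theta\|^2<|G|/8. \tag{17}$$

Suppose that (17) holds at a time $k<T$. Then at least $|G|/2$ indices $i\in G$ have $|\theta_i(k)|\ge1/2$, and at least $J/2$ indices of $[J,2J)$ are unmarked. Since $b\ge1$, both $|G|I^{-b-\varepsilon}$ and $J^{1-b-\varepsilon}$ are at most $1$. By Lemma 1, conditionally on $\mathcal F_k$:

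- with probability at least $|G|I^{-b-\varepsilon}/4$, one of these $i$ has $y_i(k)\ge I^{-c-\varepsilon}$;
- with probability at least $J^{1-b-\varepsilon}/4$, some unmarked $j$ has $y_j(k)\ge J^{-c-\varepsilon}$.

These events are conditionally independent, because the two blocks are disjoint. By (7), a new mark appears at time $k+1$ with conditional probability at least

$$\pi=|G|I^{-b-\varepsilon}J^{1-b-\varepsilon}/64 .$$

By (16), $n\pi\ge\kappa I^{-2\varepsilon}J^{4\varepsilon}\ge\kappa I^{2\varepsilon}\ge2L$.

Call a step $k<n$ successful if it produces a mark, or if $k\ge T$, or if (17) fails at $k$. The number of successful steps stochastically dominates a binomial variable with parameters $n$ and $\pi$. If $T>n$ and (17) holds throughout, this number is less than $L$. Chebyshev's inequality gives

$$\mathsf P[T>n]\le I^{-\varepsilon+o(1)}+\frac4{n\pi}\le I^{-\varepsilon+o(1)}.$$

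*Step 2: marked coordinates stay large.* Put $\xi_j(k)=x_j(k)\sum_{i\ne j}x_i(k)\theta_i(k)$. Suppose that an index $j$ with $k_j\le n$ satisfies

$$\gamma\sum_{k_j\le k<n}y_j(k)\le\frac18,\qquad \max_{l\le n}\Big|\gamma\sum_{k_j\le k<l}\xi_j(k)\Big|\le\frac h4 . \tag{18}$$

Then (3) and induction on $l$ give $|\theta_j(l)-\theta_j(k_j)|\le|\theta_j(k_j)|/2$ for $k_j\le l\le n$, because $\frac18\cdot\frac32+\frac14<\frac12$. In particular $|\theta_j(l)|\ge h/2$.

The event $\{k_j\le k\}$ belongs to $\mathcal F_k$, and it occurs for at most $L$ indices $j$. By Markov's inequality, the first condition in (18) fails for some $j$ with probability at most

$$8\gamma Ln\max_{j\in[J,2J)}\lambda_j\le I^{-\varepsilon/2+o(1)}.$$

For the second condition, let $(d_k)$ be adapted increments, each conditionally symmetric given the past. Truncation at a level $z>0$ and Doob's inequality give

$$\mathsf P\Big[\max_l\Big|\sum_{k<l}d_k\Big|>z\Big]\le\sum_k\mathsf E\min\{1,d_k^2/z^2\}\le z^{-2s}\sum_k\mathsf E|d_k|^{2s}.$$

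We apply this to $d_k=\gamma\mathbf 1\{k_j\le k\}\xi_j(k)$. Independence of $x_j(k)$ and Jensen's inequality over the signs give

$$\mathsf E\big[|\xi_j(k)|^{2s}\,\big|\,\mathcal F_k\big]\le\mu_j(s)W_k,\qquad W_k=\mathsf E\Big[\Big(\sum_iy_i(k)\theta_i(k)^2\Big)^s\,\Big|\,\mathcal F_k\Big].$$

Another application of Jensen's inequality gives $\mathsf EW_k\le\mathsf E\rho(k)^s$. By Proposition 1,

$$\sum_k\mathsf EW_k\le C\psi_s(\theta)\le MI^{-cs+o(1)}.$$

Sum over $j$, using again that at most $L$ indices are marked. The second condition in (18) fails for some $j$ with probability at most

$$CLh^{-2s}J^{-b-cs+o(1)}MI^{-cs+o(1)}\le MJ^{-b+3\varepsilon+o(1)}\le J^{-1+8\varepsilon+o(1)}\le I^{-\varepsilon}.$$

*Step 3: conclusion.* For large $I$ we have $h^2/4\ge(IJ)^{-c-2\varepsilon}$. Consider the $\mathcal F_T$-measurable event that $T\le n$ and that all $L$ marked indices satisfy $\theta_j(T)^2\ge(IJ)^{-c-2\varepsilon}$. By Steps 1 and 2, its probability is at least $1-I^{-\varepsilon/2+o(1)}$.

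On this event, restart the iteration at time $T$ and apply Lemma 3 to the $L$ marked coordinates of $\theta(T)$. We obtain

$$\mathsf P\big[Z(\theta)<(IJ)^{-c-2\varepsilon}t\big]\le2q_J(t)+\sqrt{2/L}+I^{-\varepsilon/2+o(1)}.$$

For large $I$, this gives (13). ∎
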